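# Semi-knockoffs revisited: a short proof of finite-sample FDR control by a single sign flip

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-knockoffs (Reyero Lobo, Thirion & Neuvial, 2026) select variables with an arbitrary predictive model and without splitting the sample. Their central guarantee is finite-sample control of the false discovery rate (FDR). The original proof reduces it to the knockoff+ theorem, whose standard proofs need either optional stopping or a lemma comparing leave-one-out thresholds. We give a self-contained proof that needs neither. Flipping the sign of a selected statistic moves the "+1" of the knockoff ratio from the numerator to the denominator. This expresses the FDR exactly as the mean of a quantity that is at most the nominal level by definition. We also give short proofs of the companion type-I error and stability results, each under a condition that cannot simply be dropped.

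## 1. Introduction

A list of features reported as relevant to a response is useful only if few of its entries are spurious. Controlled variable selection makes this requirement precise. A feature is null if it is independent of the response given the other features, and the expected fraction of nulls in the list must not exceed a level $q$.

Reyero Lobo, Thirion & Neuvial (2026), hereafter RTN, meet this requirement with any predictive model. They resample each feature twice, with and without the help of the response, and apply the knockoff threshold to the differences in loss. Their Theorem 3.4, which we take as their main theorem, gives FDR control when the relevant conditional means are known. The symmetry of the null statistics is easy to check. The difficulty is that the threshold depends on the same signs that it counts, and for this RTN appeal to the proofs of Barber & Candès (2015).

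This note makes the following contributions:

- We prove the FDR theorem in full, including the threshold step, from one pointwise identity (Theorem 3.1). The entire proof is Appendix B.1, and it cites no other result.
- The same proof gives an exact formula for the FDR and applies to every knockoff+ procedure.
- Separately, we give short proofs of corrected forms of RTN's type-I error and stability theorems, with counterexamples that explain the corrections (Propositions 3.3 and 4.1).

**Notation:** The sample $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ consists of independent copies of $(X,y)$, where $X\in\mathbb R^p$ is integrable. Superscripts index coordinates, and $X^{-j}$ omits the $j$-th one. The null set is $\mathcal H_0=\{j: X^j\perp\!\!\!\perp y\mid X^{-j}\}$, and
$$\mathrm{FDR}(S)=\mathbb E\left[\frac{|S\cap\mathcal H_0|}{|S|\vee1}\right].$$
The real-valued loss $l$ and the model $\widehat m$ are measurable, and $\widehat m$ may be fitted on $\mathcal D$. We write $\widehat m(x^{-j},u)$ for the prediction at $x$ with its $j$-th coordinate replaced by $u$.

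For $w\in\mathbb R^p$ and $t\in(0,\infty]$, set
$$P_t(w)=\#\{k:w^k\ge t\},\qquad N_t(w)=\#\{k:w^k\le -t\}.$$
The candidate thresholds are $\mathcal W(w)=\{|w^k|:w^k\neq0\}$, and $\min\emptyset=\infty$. The map $\sigma_j$ negates the $j$-th coordinate. The argument $w$ is omitted when it is the observed vector of statistics $W$.

## 2. Related work

The results below concern the knockoff+ rule, which selects $\{j:W^j\ge T\}$ with
$$T(w)=\min\left\{t\in\mathcal W(w):\ \frac{1+N_t(w)}{P_t(w)\vee1}\le q\right\}.\tag{1}$$
Let $P^0_t$ and $N^0_t$ be the counts restricted to $\mathcal H_0$. Both standard proofs bound the false discovery proportion by $q\,P_T^0/(1+N_T^0)$ and then show that $\mathbb E[P_T^0/(1+N_T^0)]\le 1$.

### 2.1. Optional stopping

Barber & Candès (2015) order the statistics by magnitude and construct a reverse filtration. They check that $P^0_t/(1+N^0_t)$ is a supermartingale and that $T$ is a stopping time. Optional stopping and a binomial computation finish the proof. Candès et al. (2018) and RTN rely on this argument, and Hemerik (2026) gives a recent exposition.

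He et al. (2015) obtained the corresponding guarantee for target-decoy competition. Deng & Fu (2026) compare the available proofs, including a combinatorial one based on an auxiliary dominating variable.

### 2.2. Leave-one-out thresholds

The closest work, and the simplest earlier proof we know, is that of Barber, Candès & Samworth (2020). For each null $j$, they define $T_j$ as the threshold obtained after replacing $W^j$ by $|W^j|$. Conditioning on $(|W^j|,W^{-j})$ lets them trade a positive sign for a negative one. This leaves a sum in which every term has its own threshold. To bound it, they prove that $T_j=T_k$ whenever $W^j$ and $W^k$ are both at most $-\min(T_j,T_k)$ (Lemma 6 of their arXiv version).

Zhang (2026) uses this method for dependent signs. Soloff (2026) combines a sign flip with a deterministic inequality for a different selection rule and error criterion.

The idea of changing one null sign at a time is due to Barber, Candès and Samworth. What we add is a single explicit threshold that replaces the whole family $(T_j)$. The comparison lemma, the conditioning and the preliminary bound by null counts then become unnecessary. We have not found this argument, or the resulting identity (3), in earlier work.

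## 3. Oracle Semi-knockoffs

We recall the oracle procedure of RTN (their Algorithm 3). It is given the conditional means
$$\nu_j(X^{-j})=\mathbb E[X^j\mid X^{-j}],\qquad \rho_j(X^{-j},y)=\mathbb E[X^j\mid X^{-j},y],$$
and computes the residuals $\epsilon_{j,1,i}=x_i^j-\nu_j(x_i^{-j})$ and $\epsilon_{j,2,i}=x_i^j-\rho_j(x_i^{-j},y_i)$. Reassigning the residuals by a map $\pi:[n]\to[n]$ gives two average losses:
$$A_j(\pi)=\frac1n\sum_{i=1}^n l\Big(\widehat m\big(x_i^{-j},\ \nu_j(x_i^{-j})+\epsilon_{j,1,\pi(i)}\big),\,y_i\Big),$$
$$B_j(\pi)=\frac1n\sum_{i=1}^n l\Big(\widehat m\big(x_i^{-j},\ \rho_j(x_i^{-j},y_i)+\epsilon_{j,2,\pi(i)}\big),\,y_i\Big).$$
The procedure draws $2p$ independent uniform permutations $\pi_{j,1},\pi_{j,2}$, independently of $(\mathcal D,\widehat m)$. It then sets
$$W^j=A_j(\pi_{j,1})-B_j(\pi_{j,2}),\qquad S_{\rm SKO}=\{j:W^j\ge T\}.$$

### 3.1. FDR control

Suppose that $w^j\ge t>0$ and flip the sign of $w^j$. One coordinate leaves the positive count and joins the negative count. Hence the ratio $(1+N_t)/P_t$ before the flip equals the ratio $N_t/(1+P_t)$ after it. This suggests a second threshold, used only in the analysis:
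$$U(w)=\min\left\{t\in\mathcal W(w):\ \frac{N_t(w)}{1+P_t(w)}\le q\right\}.\tag{2}$$
Since $U$ does not depend on which coordinate was flipped, the contributions of all the nulls can be added over a common denominator.

**Theorem 3.1** (FDR control). *For every $n$, $p$, $q>0$, model $\widehat m$ and loss $l$,*
$$\mathrm{FDR}(S_{\rm SKO})=\mathbb E\left[\frac{\#\{j\in\mathcal H_0:W^j\le-U\}}{1+P_U}\right]\le q.\tag{3}$$

The inequality is Theorem 3.4 of RTN. Ties and zeros among the statistics are allowed, and nothing is assumed about the non-null statistics.

As an illustration of the identity, take two null statistics with magnitudes $2$ and $1$, and let $q=1/2$. A selection occurs only for the signs $(+,+)$, so the FDR is $1/4$. The ratio in (3) equals $1/2$ for $(+,-)$ and $(-,+)$ and vanishes otherwise, so its mean is also $1/4$.

*Remark 3.2.* The construction of $W$ is used only to show that $\sigma_jW\overset d=W$ for each null $j$. Thus (3) holds for every vector with this symmetry, including fixed-X and model-X knockoff statistics. It also holds for Semi-knockoffs whose residuals are drawn with replacement, or whose statistics are averaged over several independent draws.

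### 3.2. Type-I error control

To test one feature $j$, RTN apply a paired test to the $n$ summands of $A_j(\pi_{j,1})$ and $B_j(\pi_{j,2})$. Their Theorem 3.3 asserts that the resulting p-values are valid. Paired tests rely on a separate symmetry for each observation, so here the sampling scheme matters. RTN's text describes independently sampled residuals, whereas their pseudocode uses permutations.

**Proposition 3.3** (Type-I error). *Let $j\in\mathcal H_0$, and discard zero differences.*

1. *If the $2n$ indices $\pi_{j,1}(i),\pi_{j,2}(i)$ are i.i.d. uniform on $[n]$ and independent of $(\mathcal D,\widehat m)$, the exact sign and Wilcoxon signed-rank p-values are valid.*
2. *With uniform permutations and a model fitted on $\mathcal D$, the exact one-sided Wilcoxon p-value need not be valid.*

The counterexample has $n=3$ and concerns exact validity only. Theorem 3.1 holds under both schemes.

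## 4. Null feature stability

When $\nu_j$ and $\rho_j$ must be estimated, RTN compare regularized regressions fitted with and without a null input. Let $(\chi_i,z_i)$ be independent copies of $(\chi,z)\in\mathbb R^p\times\mathbb R$. Let $l$ now be convex and differentiable in its first argument, and for $\lambda>0$ set
$$R_n(\theta)=\frac1n\sum_{i=1}^n l(\theta^\top\chi_i,z_i)+\lambda\|\theta\|^2.$$
Let $\widehat\theta$ minimize $R_n$ over $\mathbb R^p$, and let $\widetilde\theta$ minimize it subject to $\theta^j=0$. The regularized population solution $\theta^\star$ is defined by
$$\mathbb E[\chi s^\star]+2\lambda\theta^\star=0,\qquad s^\star=\partial_u l(\theta^{\star\top}\chi,z).\tag{4}$$

Theorem 4.1 of RTN asserts that $\|\widehat\theta-\widetilde\theta\|$ is of order $n^{-1/2}$ when $z\perp\!\!\!\perp\chi^j\mid\chi^{-j}$. Their proof uses $\theta^{\star j}=0$ as a consequence of this null hypothesis. For fixed $\lambda$ that implication can fail, so we state the condition explicitly.

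**Proposition 4.1** (Optimization stability).

1. *Suppose that $\theta^{\star j}=0$, that $\|\chi^k\|_{\psi_2}\le K_\chi$ for all $k$, and that $\|s^\star\|_{\psi_2}\le K_s$. Let $\delta\in(0,1)$ and $r=\log(2p/\delta)/n$. With probability at least $1-\delta$,*
$$\|\widehat\theta-\widetilde\theta\|\le \frac{CK_\chi K_s\sqrt p}{\lambda}\,\big(\sqrt r+r\big),$$
*where $C$ is an absolute constant.*
2. *Under $z\perp\!\!\!\perp\chi^j\mid\chi^{-j}$ alone, $\|\widehat\theta-\widetilde\theta\|$ can converge to a positive constant for fixed $\lambda$, even with Gaussian data and quadratic loss.*

One step of RTN's proof compares $\widetilde\theta$ with $\theta^\star$ by strong convexity. Applying that step to both estimators gives part 1 directly, without their score decomposition, Lipschitz assumption or covariance estimate.

## 5. Discussion

The FDR guarantee of Semi-knockoffs follows from two observations. Exchanging two permutations flips one null statistic, and that flip turns threshold (1) into threshold (2). The second observation also explains the "+1" in the knockoff rule: it is the selected null itself, counted among the negative statistics after the flip.

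As in RTN, the theorem concerns known conditional means. With estimated means, the deterministic part of the proof still applies, but the symmetry need not be exact. We make no claim of FDR control in that setting.

## References

Barber, R. F. and Candès, E. J. Controlling the false discovery rate via knockoffs. *Annals of Statistics*, 43(5):2055–2085, 2015.

Barber, R. F., Candès, E. J., and Samworth, R. J. Robust inference with knockoffs. *Annals of Statistics*, 48(3):1409–1431, 2020. arXiv:1801.03896.

Candès, E., Fan, Y., Janson, L., and Lv, J. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society B*, 80(3):551–577, 2018.

Deng, M. and Fu, Y. The randomized BH procedure: a generalized framework encompassing conformal and competition tests. arXiv:2607.07245, 2026.

He, K., Fu, Y., Zeng, W.-F., Luo, L., Chi, H., Liu, C., Qing, L.-Y., Sun, R.-X., and He, S.-M. A theoretical foundation of the target-decoy search strategy for false discovery rate control in proteomics. arXiv:1501.00537, 2015.

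Hemerik, J. Multiple testing. arXiv:2606.26781, 2026.

Reyero Lobo, A., Thirion, B., and Neuvial, P. Semi-knockoffs: a model-agnostic conditional independence testing method with finite-sample guarantees. *ICML*, 2026. arXiv:2601.23124.

Soloff, J. A. A local knockoff filter for controlling the boundary false discovery rate. arXiv:2612.00666, 2026.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Zhang, X. Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084, 2026.

## A. Mathematical tools

We quote one result, which is used only for Proposition 4.1. Write $\|a\|_{\psi_2}=\inf\{K>0:\mathbb E\,e^{a^2/K^2}\le2\}$.

**Lemma A.1** (Bernstein's inequality for products; Vershynin, 2018, Sections 2.7–2.8). *There is an absolute constant $C$ with the following property. If $(a_i,b_i)$ are i.i.d. pairs with $\|a_1\|_{\psi_2}\le K$ and $\|b_1\|_{\psi_2}\le K'$, then for every $u>0$, with probability at least $1-2e^{-u}$,*
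$$\Big|\frac1n\sum_{i=1}^na_ib_i-\mathbb E[a_1b_1]\Big|\le CKK'\Big(\sqrt{u/n}+u/n\Big).$$

## B. Proofs

### B.1. FDR control: Theorem 3.1

**Step 1: symmetry (as in RTN).** Let $j\in\mathcal H_0$. Conditional independence gives $\rho_j(X^{-j},y)=\nu_j(X^{-j})$ almost surely, so $A_j=B_j$ almost surely. Exchanging $\pi_{j,1}$ and $\pi_{j,2}$ therefore turns $W$ into $\sigma_jW$. The exchange preserves the joint law of the data, the model and the permutations. Hence $\sigma_jW\overset d=W$.

**Step 2: one flip.** For every $w\in\mathbb R^p$, with $v=\sigma_jw$,
$$\frac{\mathbf 1\{w^j\ge T(w)\}}{P_{T(w)}(w)\vee1}=\frac{\mathbf 1\{v^j\le-U(v)\}}{1+P_{U(v)}(v)}.\tag{5}$$
Indeed, $\mathcal W(w)=\mathcal W(v)$, and every candidate $t\le w^j$ satisfies
$$1+N_t(w)=N_t(v),\qquad P_t(w)=1+P_t(v)\ge 1.$$
So at these candidates, the ratio in (1) for $w$ equals the ratio in (2) for $v$. If this ratio is at most $q$ for one of them, the smallest such $t$ is both $T(w)$ and $U(v)$, and both sides of (5) equal $1/P_t(w)$. Otherwise, in particular if $w^j\le0$, both thresholds exceed $w^j=-v^j$ and both sides vanish.

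**Step 3: summation.** Take expectations in (5) at $w=W$. By Step 1, we may replace $\sigma_jW$ by $W$ on the right. Summing over $j\in\mathcal H_0$ gives
$$\mathrm{FDR}(S_{\rm SKO})=\mathbb E\left[\frac{\#\{j\in\mathcal H_0:W^j\le-U\}}{1+P_U}\right]\le\mathbb E\left[\frac{N_U}{1+P_U}\right]\le q,$$
because the last ratio is at most $q$ by (2) when $U<\infty$, and is zero when $U=\infty$. $\qquad\blacksquare$

### B.2. Type-I error control: Proposition 3.3

Let
$$F_{ik}=l\Big(\widehat m\big(x_i^{-j},\ \nu_j(x_i^{-j})+\epsilon_{j,1,k}\big),\,y_i\Big).$$
Since $\rho_j=\nu_j$ under the null, the paired differences are almost surely $D_i=F_{i,\pi_{j,1}(i)}-F_{i,\pi_{j,2}(i)}$.

**Part 1.** Given $(\mathcal D,\widehat m)$, the $D_i$ are independent and symmetric. Conditioning also on their magnitudes, the nonzero ones have independent fair signs. This is the reference law from which both exact p-values are computed, so they are valid.

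**Part 2.** Take $n=3$, $p=2$, $j=1$ and quadratic loss, with $X^1,X^2,y$ independent standard Gaussians. Then $\nu_1=\rho_1=0$. The nine points $(x_k^1,x_i^2)$ are almost surely distinct. Let $\widehat m$ take the value
$$y_i+\sqrt{3^i\,\big((k-i)\bmod3\big)}$$
at $(x_k^1,x_i^2)$, and zero elsewhere. This model interpolates the sample and gives $F_{ik}=3^i((k-i)\bmod 3)$. In particular, the nonzero $|D_i|$ increase strictly with $i$.

If the two largest differences in absolute value are both positive, the one-sided p-value is at most $1/4$. Encode a permutation $\pi$ by the word $((\pi(i)-i)\bmod3)_{i=1}^3$. The six words are
$$000,\quad111,\quad222,\quad012,\quad120,\quad201.$$
The last two nonzero differences are positive for the following ordered pairs $(\pi_{1,1},\pi_{1,2})$:

- the five pairs $(a,000)$ with $a\ne000$;
- the four pairs $(222,a)$ with $a\notin\{000,222\}$;
- the pair $(012,201)$.

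Thus the p-value is at most $1/4$ with probability at least $10/36>1/4$. $\qquad\blacksquare$

### B.3. Optimization stability: Proposition 4.1

**Part 1.** Let $g=\nabla R_n(\theta^\star)$. Since $\theta^{\star j}=0$, the point $\theta^\star$ lies in both linear spaces over which we minimize. Hence $\langle\nabla R_n(\theta),\theta-\theta^\star\rangle=0$ for each $\theta\in\{\widehat\theta,\widetilde\theta\}$. Strong convexity and the Cauchy–Schwarz inequality give
$$2\lambda\|\theta-\theta^\star\|^2\le\langle\nabla R_n(\theta)-g,\ \theta-\theta^\star\rangle\le\|g\|\,\|\theta-\theta^\star\|.$$
By the triangle inequality, $\|\widehat\theta-\widetilde\theta\|\le\|g\|/\lambda$. By (4),
$$g=\frac1n\sum_{i=1}^n\chi_is_i^\star-\mathbb E[\chi s^\star],\qquad s_i^\star=\partial_ul(\theta^{\star\top}\chi_i,z_i).$$
Apply Lemma A.1 to each coordinate of $g$ with $u=\log(2p/\delta)$, take a union bound, and use $\|g\|\le\sqrt p\,\max_k|g^k|$.

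**Part 2.** Let $\xi_1,\xi_2,\xi_3$ be independent standard Gaussians, and take
$$\chi=(\xi_1,\ \xi_1+\xi_2),\qquad z=\xi_1+\xi_3,\qquad l(u,z)=(u-z)^2,\qquad\lambda=1,\qquad j=2.$$
Then $z\perp\!\!\!\perp\chi^2\mid\chi^1$. The assumptions listed by RTN hold: the score is Lipschitz, the design and score are subgaussian, and $\mathbb E[\partial_ul(\mathbb E[z\mid\chi],z)\mid\chi]=0$. By the ridge formula and the law of large numbers, almost surely
$$\widehat\theta\to\begin{pmatrix}2&1\\1&3\end{pmatrix}^{-1}\begin{pmatrix}1\\1\end{pmatrix}=\begin{pmatrix}2/5\\1/5\end{pmatrix},\qquad\widetilde\theta\to\begin{pmatrix}1/2\\0\end{pmatrix}.$$
Therefore $\|\widehat\theta-\widetilde\theta\|\to\sqrt5/10>0$. $\qquad\blacksquare$
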